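# How Soon to Sense Again? The Intrinsic Time Step of Time-adaptive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-adaptive control and sensing (TaCoS), an agent chooses how long to hold each action and pays a cost $c$ for each interaction. The formulation still contains a hand-picked shortest duration $t_{\min}$. We ask whether the cost makes this parameter unnecessary, and at what time scale. We prove that, with no constraint on durations, every optimal policy keeps consecutive interactions a deterministic distance apart. At noise level $\sigma$ and for $c\le\sigma^2$, this distance is at least of order $c^2/\sigma^2$ for general Lipschitz systems. It improves to $c$ if actions do not affect the noise, and to $(\sigma c)^{2/3}$ if the noise is also nondegenerate. It improves to $\sigma\sqrt c$ if, in addition, the system is control-affine with a strongly convex action penalty. For small $c/\sigma^2$, all four bounds are sharp in both parameters. Below these scales, $t_{\min}$ has exactly no effect on the optimal value or the optimal policies.

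## 1 Introduction

Treven et al. (2024) introduced TaCoS for systems in which measuring the state and changing the action are expensive. At each interaction, the policy selects an action and a duration of at least $t_{\min}$. Their experiments show that performance stays flat as $t_{\min}$ decreases. However, the constant in their regret bound for the interaction cost setting diverges as $t_{\min}\to0$.

This raises a question about the control problem itself: **if $t_{\min}$ is removed, how soon after one interaction can the next one be optimal?**

Accounting for costs does not answer this. It limits the expected number of interactions, which leaves room for rare bursts and for two interactions in immediate succession. A sensor, an actuator or a clinic must be able to serve the shortest interval that the policy ever requests. We determine the worst-case order of that interval.

**Contributions**

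1. We prove a lower bound on every interval between optimal interactions, for four nested classes of nonlinear systems in any dimension. The coefficients need only be bounded and Lipschitz in the state.
2. We deduce that the optimal value is exactly constant in $t_{\min}$ below an explicit scale, and that optimal policies obey a deterministic interaction budget.
3. We show that each of the four scales is sharp up to a constant, jointly in the cost and the noise level.

## 2 Problem statement

We consider the system
$$dx_t=f(x_t,u_t)\,dt+\sigma G(x_t,u_t)\,dB_t,\qquad t\in[0,T].$$
The state and the Brownian motion $B$ lie in $\mathbb R^d$, actions lie in a compact set $\mathcal U\subset\mathbb R^m$, and $0<\sigma\le1$. The functions $f$, $G$ and the running reward $b$ are continuous, bounded by $M$, and $M$-Lipschitz in $x$.

**Interaction cost.** At time $t_j$, the policy measures $x_{t_j}$. It then chooses an action $u_j$ and a time $t_{j+1}\in(t_j,T]$ until which that action is held. It may use all past measurements and independent randomness. It maximizes
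$$\mathbb E\Big[\int_{t_0}^T b(x_t,u_t)\,dt-cN\Big],\qquad N=\#\{j\ge1:t_j<T\},$$
where $c>0$ is constant. We omit the cost of the compulsory first interaction. The optimal value from $(t_0,x_{t_0})=(t,x)$ is $V_t(x)$. We optimize over all measurable policies and impose no maximal duration.

**Minimal duration.** We write $V^{t_{\min}}$ for the optimal value when consecutive interactions must be at least $t_{\min}$ apart. The end of the episode may cut the last hold short.

**Classes of systems.** Each class below adds a condition to the previous one. To class $k$ we attach the time scale
$$\tau_k=\sigma^2(c/\sigma^2)^{2/k}.$$

| $k$ | Additional condition | $\tau_k$ |
|---|---|---|
| 1 | None. | $c^2/\sigma^2$ |
| 2 | $G=G(x)$ does not depend on the action. | $c$ |
| 3 | $G(x)$ is invertible, with $\lVert G(x)^{-1}\rVert\le M$. | $(\sigma c)^{2/3}$ |
| 4 | $\mathcal U$ is convex, $f=f_0(x)+f_1(x)u$ and $b=b_0(x)-b_1(u)$. Here $f_1$ is bounded by $M$ and $M$-Lipschitz, and $b_1$ is $M^{-1}$-strongly convex. | $\sigma\sqrt c$ |

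## 3 Reformulation in terms of plans

For a progressively measurable control $\alpha$ and a trajectory started at $x$, define
$$P^\alpha_r\phi(x)=\mathbb E\,\phi(x_r),\qquad J^\alpha_r\phi(x)=\mathbb E\Big[\int_0^r b(x_s,\alpha_s)\,ds+\phi(x_r)\Big],\qquad J^*_r\phi=\sup_\alpha J^\alpha_r\phi .$$
A superscript $u$ denotes the constant control. For bounded Lipschitz $\phi$, the dynamic programming principle gives $J^*_rJ^*_s\phi=J^*_{r+s}\phi$ (Krylov, 1980). The loss from holding $u$ is
$$\Gamma^u_r\phi=J^*_r\phi-J^u_r\phi\ge0.$$

A *plan* $(u,\theta)$ holds $u$ until time $\theta$ and continues optimally. Its value at time $t\le\theta$ is
$$Q^{u,\theta}_t=J^u_{\theta-t}V_\theta-c\,\mathbf 1_{\theta<T}.$$
We call it *optimal at* $(t,x)$ if $Q^{u,\theta}_t(x)=V_t(x)$.

**Proposition 1.** *The function $V$ is continuous and satisfies $V_t=\max_{u\in\mathcal U,\,\theta\in[t,T]}Q^{u,\theta}_t$. An optimal Markov policy exists, and a policy is optimal if and only if it almost surely selects optimal plans. All $V_t$ and $Q^{u,\theta}_t$ are Lipschitz, with a constant depending only on $d,M,T$. For every $u$ and $t\le s\le T$,*
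$$J^u_{s-t}V_s-c\ \le\ V_t\ \le\ J^*_{s-t}V_s.\tag{1}$$

All proofs are in Appendix A.

## 4 The intrinsic time step

**How soon can the next interaction be optimal?**

**Theorem 2.** *There is $\kappa=\kappa(d,M,T)>0$ with the following property. Consider a system of class $k\in\{1,2,3,4\}$ and a cost $0<c\le\sigma^2$. If a plan $(u,\theta)$ with $\theta<T$ is optimal at $(t,x)$, then*
$$\theta-t\ge\kappa\,\tau_k.$$

For $\sigma^2<c\le1$, we can rewrite the noise as $\sqrt c\,(\sigma G/\sqrt c)$. The class 1 bound then gives $\theta-t\ge\kappa c$.

**When does $t_{\min}$ stop mattering?** Proposition 1 and Theorem 2 immediately give the following.

**Corollary 3.** *In the setting of Theorem 2, let $t_{\min}\le\kappa\tau_k$. Then $V^{t_{\min}}=V$, and the two problems have the same optimal policies. Every optimal policy satisfies $N\le T/(\kappa\tau_k)$ almost surely.*

**Can the scales be improved?**

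**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For every $k\in\{1,2,3,4\}$, $\sigma\in(0,1]$ and $0<c\le c_0\sigma^2$, there are a scalar system of class $k$ with $M,T\le100$ and a state $x$ such that*
$$V^{t_{\min}}_0(x)<V_0(x)\qquad\text{whenever }t_{\min}\ge C_0\tau_k.$$

Noise therefore acts in opposite directions in different classes. If the agent can switch it on and off, more noise shortens the worst-case interval. If it is unavoidable and nondegenerate, more noise lengthens that interval. These statements concern the shortest interval over a class. They are compatible with the observation of Treven et al. (2024) that noise raises the number of interactions on particular tasks.

**Why is a quick second interaction never optimal?** Suppose the policy interacts again after a very short time $\tau$. It could *skip* this interaction and guess the measurement, which loses $O(\sigma\sqrt\tau+\tau)$. This proves the class 1 bound, but nothing stronger.

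The policy could also *postpone* the interaction by a time $h\gg\tau$, chosen so that holding an action for time $h$ loses much less than $c$. Since postponing does not help, the later measurement is worth hardly more than the early one. Since skipping does not help, the early one is worth at least about $c$. Thus nearly all useful information would arrive in the first fraction $\tau/h$ of the interval.

For general payoffs this can happen when rare events dominate the value, as with the martingales $e^{\pm RB_t-R^2t/2}$ for large $R$. Our main step, Lemma 9, excludes it for optimal plans. It shows that their regret grows at most polynomially away from the state where they were chosen.

## 5 Related work

**Costly observations.** Optimal inspection of diffusions goes back to Anderson and Friedman (1977). Dyrssen and Ekström (2018) and Bayraktar et al. (2020) characterize optimal observation times in scalar testing and detection problems. Reisinger and Tam (2022) treat Markov decision processes with observation costs, and Holt et al. (2023) give a heuristic for continuous-time control. Proposition 1 is a standard dynamic programming statement of this kind. We know of no earlier sharp bounds on the shortest optimal interval for general controlled diffusions.

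**Minimum inter-event times.** Event- and self-triggered control establishes such times for triggering rules designed to guarantee stability (Anta and Tabuada, 2010; Borgers and Heemels, 2014). Gleizer et al. (2021) optimize the average interval for deterministic linear systems. Under Brownian noise, the level-crossing rules of Åström and Bernhardsson (2002) have no positive minimum interval. Our bounds concern the reward-maximizing rule, whose form is unknown.

**Piecewise constant policies.** Krylov (1999), Jakobsen et al. (2019) and Javeed and Milz (2026) bound the value lost by time discretization. Such estimates control averages. For example, the order $1/4$ of Jakobsen et al. gives $\mathbb EN=O(c^{-4/5})$ for an optimal policy, but no bound on an individual interval. The scale $c^{2/3}$ matches the time needed to diffuse across a cube-root hysteresis band (Dixit, 1991).

**Techniques.** Lemmas 6 and 7 adapt the dyadic approach to Schauder estimates (Wang, 2006). Lemma 9 plays the role of a backward Harnack inequality (compare Fabes et al., 1986).

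## 6 Conclusion and discussion

A constant interaction cost gives TaCoS an intrinsic time step, and we have determined its worst-case order in four classes. Allowing shorter durations cannot improve the optimal value.

The results concern optimal policies and do not describe a learning algorithm before convergence. We have not optimized $\kappa$ or treated state-dependent costs. Noise that is both nondegenerate and action-dependent is covered by the class 1 bound, but we do not know the sharp scale for that subclass.

## A Extended theory

We prove Proposition 1 in A.1, Theorem 2 in A.2–A.5, and Theorem 4 in A.6.

### A.1 Dynamic programming

*Proof of Proposition 1.* Let $V^{(n)}$ be the optimal value under the restriction $N\le n$. Backward induction gives
$$V^{(0)}_t=\max_uJ^u_{T-t}0,\qquad V^{(n+1)}_t=\max\Big\{V^{(0)}_t,\ \max_{u,\ \theta\in[t,T]}J^u_{\theta-t}V^{(n)}_\theta-c\Big\}.$$
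These functions are continuous in $(t,x)$. Including the endpoints $\theta=t,T$ in the inner maximum is harmless, since they only waste the cost.

A policy with value at least $-MT$ has $\mathbb EN\le2MT/c$. Stopping its interactions after the $n$-th loses at most $2MT\,\mathbb P(N>n)$. Hence $V^{(n)}\to V$ uniformly. This gives continuity and the Bellman equation, with the maximum attained.

For a policy with $\mathbb EN<\infty$, telescoping shows that its suboptimality equals
$$\mathbb E\sum_j\big(V_{t_j}-Q^{u_j,t_{j+1}}_{t_j}\big)(x_{t_j}).$$
This characterizes optimal policies. For a measurable selection of optimal plans, telescoping over $n$ steps bounds $c\,\mathbb E\min(N,n)$ uniformly in $n$. That selection is therefore an optimal policy.

Under a common constant action, Itô's formula and Grönwall's inequality give $\mathbb E|x_r-x'_r|\le e^{\lambda r}|x-x'|$ with $\lambda=\lambda(d,M)$. Thus $J^u_r$ maps $L$-Lipschitz functions to $e^{\lambda r}(L+Mr)$-Lipschitz functions. By induction, $V^{(n)}_t$ has Lipschitz constant at most $M(T-t)e^{\lambda(T-t)}$. The same bound follows for $V_t$ and $Q^{u,\theta}_t$.

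The left inequality in (1) follows from the Bellman equation. For the right one, we prove $V^{(n)}_t\le J^*_{s-t}V_s$ by induction on $n$. A first hold ending at $\theta\ge s$ is worth at most
$$Q^{u,\theta}_t=J^u_{s-t}Q^{u,\theta}_s\le J^*_{s-t}V_s.$$
One ending at $\theta<s$ is worth at most $J^*_{\theta-t}J^*_{s-\theta}V_s=J^*_{s-t}V_s$, by the induction hypothesis. ∎

### A.2 Rescaling and Gaussian estimates

Divide time, state, value and cost by $\sigma^2$. The rescaled problem has $\sigma=1$ and $c\le1$, and belongs to the same class with the same $M$. The Lipschitz constants of $V$ and $Q$ are unchanged. We must show that optimal intervals have length at least $\kappa c^{2/k}$.

We use these units until the end of A.5. The rescaled horizon, still written $T$, may be long. Constants $C$ depend only on $d$, $M$ and the *original* horizon.

In class 2, every control satisfies, for all $x,y$ and $r\le T$,
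$$\mathbb E|x_r-x-G(y)B_r|\le C\big(r+\sqrt r\,|x-y|\big).\tag{2}$$
Indeed, in the original units the Itô isometry bounds the corresponding error by $Mr+C\sigma\sqrt r\,(|x-y|+r+\sigma\sqrt r)$. This is at most $C(r+\sigma\sqrt r\,|x-y|)$, and rescaling gives (2).

**Notation.** Given a base point $y$, we view functions of $x$ as functions of $z\in\mathbb R^d$ through $x=y+G(y)z$. Polynomials are polynomials in $z$. We write
$$\phi=O_h(\varepsilon)\qquad\text{if}\qquad|\phi(y+G(y)z)|\le C\varepsilon\,\big(1+|z|/\sqrt h\big)^{C}\quad\text{for all }z.$$
The operator $S_r\phi(x)=\mathbb E\,\phi(x+G(y)B_r)$ is the standard heat semigroup in $z$. In class 3 the change of variables is invertible, and $|z|$ is comparable to $|x-y|$.

In class 2, for $C$-Lipschitz $\phi$ and $r\le h$, estimate (2) gives
$$P^\alpha_r\phi-S_r\phi=O_h(h),\qquad\qquad \sup_x\Gamma^u_r\phi(x)\le Cr.\tag{3}$$
For the second bound, take $y=x$ in (2).

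We also use the inequality
$$|\mathbb E_\mu\Phi-\mathbb E_\nu\Phi|^2\le2\big(\mathbb E_\mu\Phi^2+\mathbb E_\nu\Phi^2\big)\,\mathrm{KL}(\mu\Vert\nu).\tag{4}$$
It follows from Cauchy–Schwarz and $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\mathrm{KL}(\mu\Vert\nu)$.

**Lemma 5 (Gaussian approximation).** *In class 3, let $h\le1$, $r\le2h$ and $\phi=O_h(\varepsilon)$. Then $P^\alpha_r\phi-S_r\phi=O_h(\varepsilon\sqrt h)$, uniformly over controls.*

*Proof.* With or without the drift, $\|x_r-y\|_{L^p}\le|x-y|+C_p\sqrt h$. By Girsanov's theorem, the relative entropy of the controlled law with respect to the driftless law is at most $Cr$. By (4), removing the drift changes the expectation by $O_h(\varepsilon\sqrt h)$.

Let $a=GG^\top$, and let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. For bounded, Lipschitz, uniformly elliptic $a$, the driftless transition density satisfies
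$$|p_r(x,w)-\gamma_{ra(w)}(w-x)|\le C\sqrt r\,\gamma_{CrI}(w-x),\qquad 0<r\le2.$$
This is the classical parametrix estimate (Friedman, 1964, Chapter 1). For Lipschitz $a$, the parametrix kernel is bounded by $Cr^{-1/2}\gamma_{CrI}$, and summing its iterated convolutions gives the stated remainder.

Differentiating in the covariance also gives
$$|\gamma_{ra(w)}-\gamma_{ra(y)}|(w-x)\le C|w-y|\,\gamma_{CrI}(w-x).$$
Integrating both bounds against $|\phi(w)|$ proves the claim. ∎

The next lemma says that a function which nearly solves the heat equation on all larger scales is nearly a polynomial.

**Lemma 6 (Dyadic approximation).** *Let $(\phi_r)_{h\le r\le\ell}$ be bounded functions, with $\phi_\ell$ constant. Suppose that for every $r=2^jh<\ell$, with $r'=\min(2r,\ell)$,*
$$\phi_r-S_{r'-r}\phi_{r'}=\mathrm{const}+O_r(\varepsilon(r)).$$
*Then for each $1\le n\le5$ there is a polynomial $q$ of degree less than $n$ such that*
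$$\phi_h=q+O_h\Big(\sum_{j\ge0}2^{-jn/2}\varepsilon(2^jh)\Big).$$

*Proof.* Let $e_r$ be the $O_r(\varepsilon(r))$ term. Telescoping gives
$$\phi_h=\mathrm{const}+\sum_{r=2^jh<\ell}S_{r-h}e_r.$$
The term $j=0$ is $O_h(\varepsilon(h))$. For $j\ge1$ we have $r/2\le r-h\le r$, so differentiating the heat kernel gives
$$|\nabla_z^nS_{r-h}e_r|=O_r\big(r^{-n/2}\varepsilon(r)\big).$$
Hence $S_{r-h}e_r$ differs from its Taylor polynomial of degree $n-1$ at $z=0$ by $O_h((h/r)^{n/2}\varepsilon(r))$. Summing over $j$ proves the claim. ∎

### A.3 The loss from holding an action

If $\phi(x)=a+p\cdot(x-y)+\psi(x)$ and $H(x,u)=b(x,u)+p\cdot f(x,u)$, then
$$J^\alpha_r\phi(x)=a+p\cdot(x-y)+\mathbb E\Big[\int_0^rH(x_s,\alpha_s)\,ds+\psi(x_r)\Big].\tag{5}$$
If $\phi$ is $C$-Lipschitz and $\psi=O_h(\sqrt h)$ in class 3, then $|p|\le C$. This follows by comparing values at distance $\sqrt h$.

The value function may have kinks. We first show that it behaves like a smooth function on spatial scales above $\sqrt c$.

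**Lemma 7 (Regularity of the value).** *In class 3, for all $t$, all $y$ and $c\le h\le1$,*
$$V_t=\text{affine}+O_h(h),\qquad\qquad V_t=\text{quadratic}+O_h(c+h^{5/4}).$$

*Proof.* We apply Lemma 6 to $\phi_r=V_{t+r-h}$ with $\ell=T-t+h$, so that $\phi_\ell=0$. Put $e_r=\phi_r-S_{r'-r}\phi_{r'}$.

Lipschitz continuity gives $e_r=\mathrm{const}+O_r(\sqrt r)$. Since $c\le r$, (1) and (3) give $e_r=O_r(r)$. We may therefore take $\varepsilon(r)=r^{3/4}$. With $n=2$, we obtain
$$V_t=\text{affine}+O_h(h^{3/4})\qquad\text{for all }t\text{ and }c\le h\le1.$$

For $r\le1$, apply this expansion to $\phi_{r'}$ at scale $r$. By (5) and Lemma 5, uniformly over controls,
$$J^\alpha_{r'-r}\phi_{r'}=S_{r'-r}\phi_{r'}+\mathbb E\int_0^{r'-r}H(y,\alpha_s)\,ds+O_r(r^{5/4}).$$
A constant control maximizes the middle term. The two sides of (1) thus give
$$e_r=(r'-r)\max_uH(y,u)+O_r(c+r^{5/4}).$$

We can now take $\varepsilon(r)=c+r^{5/4}$ for $r\le1$ and $\varepsilon(r)=\sqrt r$ for $r>1$. The sum in Lemma 6 is at most $C(c+h)\le Ch$ for $n=2$. It is at most $C(c+h^{5/4})$ for $n=3$. ∎

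**Lemma 8 (Holding loss).** *In class $k\in\{3,4\}$, fix $t$, $y$ and $c\le h\le1$. There is an action $\bar u$ such that, for all $r\le2h$ and all $u$,*
$$\Gamma^{\bar u}_rV_t=O_h(h^{k/2}),\qquad\qquad\Gamma^u_rV_t=O_h\big(\Gamma^u_hV_t(y)+h^{k/2}\big).$$

*Proof.* Use (5) with the first expansion of Lemma 7, so that $\psi=O_h(h)$. Let $\bar u$ maximize $H(y,\cdot)$, and define
$$\Lambda(u)=H(y,\bar u)-H(y,u),\qquad I=\mathbb E^\alpha\int_0^r\Lambda(\alpha_s)\,ds,$$
$$\Phi=\int_0^r\big[H(x_s,\bar u)-H(y,\bar u)\big]ds+\psi(x_r).$$
Under every control, the $L^2$ norm of $\Phi$ is $O_h(h)$ as a function of the initial state. Moreover,
$$J^\alpha_rV_t-J^{\bar u}_rV_t+I=\mathbb E^\alpha\int_0^r\big[H(x_s,\alpha_s)-H(x_s,\bar u)+\Lambda(\alpha_s)\big]ds+\mathbb E^\alpha\Phi-\mathbb E^{\bar u}\Phi.$$

In class 3, the integrand is at most $C|x_s-y|$ in absolute value. The relative entropy of the path law under $\alpha$ with respect to that under $\bar u$ is at most $Ch$. By (4), the right side is $O_h(h^{3/2})$.

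In class 4, strong concavity gives $|u-\bar u|^2\le C\Lambda(u)$. The integrand is now at most $C|x_s-y|\,|\alpha_s-\bar u|$ in absolute value, and the relative entropy is at most $CI$. By Cauchy–Schwarz and (4), the right side is $\sqrt I\cdot O_h(h)$.

In both cases,
$$\big|J^\alpha_rV_t-J^{\bar u}_rV_t+I\big|\le I/2+O_h(h^{k/2}).$$
Taking the supremum over $\alpha$ proves the first claim. For a constant control $I=r\Lambda(u)$, so
$$\tfrac12r\Lambda(u)-O_h(h^{k/2})\le\Gamma^u_rV_t\le\tfrac32r\Lambda(u)+O_h(h^{k/2}).$$
The left inequality at $r=h$ and $x=y$ bounds $h\Lambda(u)$. Substituting this bound on the right proves the second claim. ∎

### A.4 Regret of an optimal plan

**Lemma 9 (Polynomial growth).** *In class $k\ge2$, let $(u,\theta)$ be optimal at $(t,y)$, and put $D_r=V_{t+r}-Q^{u,\theta}_{t+r}$. Then, with base point $y$,*
$$D_h=O_h(c+h^{k/2})\qquad\text{for all }0<h\le\theta-t.$$

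*Proof.* Let $\ell=\theta-t$. We have $D_r\ge0$ and $D_0(y)=0$, and $D_\ell$ is constant. For $0\le r\le r'\le\ell$, (1) gives
$$-c\le D_r-P^u_{r'-r}D_{r'}\le\Gamma^u_{r'-r}V_{t+r'}.$$

We first claim that, for $2\le j\le k$,
$$D_r-P^u_{r'-r}D_{r'}=O_{r'}\big(c+r'^{\,j/2}\big).\tag{6}$$
If $k=2$, $r'\le c$ or $r'\ge1$, this follows from (3). Otherwise, take $\bar u$ from Lemma 8 for $V_{t+r'}$ at scale $r'$. Optimality of the plan and (1) give
$$J^u_{r'}V_{t+r'}(y)\ge V_t(y)\ge J^{\bar u}_{r'}V_{t+r'}(y)-c.$$
Thus $\Gamma^u_{r'}V_{t+r'}(y)\le c+Cr'^{\,k/2}$, and the second claim of Lemma 8 proves (6).

We now prove $D_h=O_h(c+h^{j/2})$ for all $h$, by induction on $j=2,\dots,k$. At stage $j$, we have
$$P^u_{r'-r}D_{r'}-S_{r'-r}D_{r'}=O_{r'}\big(c+r'^{\,j/2}\big).$$
For $j=2$ or $r'\ge1$, this follows from (3), because $D_{r'}$ is Lipschitz. In the remaining case, it follows from Lemma 5 and stage $j-1$. Together with (6), this gives
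$$D_r-S_{r'-r}D_{r'}=O_{r'}\big(c+r'^{\,j/2}\big).\tag{7}$$

Write $\varepsilon=c+h^{j/2}$. Since $j\le4$, Lemma 6 with $n=5$ yields $D_h=q+O_h(\varepsilon)$ for a polynomial $q$ of degree at most four. Evaluating (7) at $r=0$, $r'=h$ and the point $y$ gives $S_hD_h(y)\le C\varepsilon$. Because $D_h$ is nonnegative,
$$\mathbb E|q(B_h)|\le S_hD_h(y)+C\varepsilon\le C\varepsilon.$$
All norms on polynomials of degree at most four are equivalent. Hence the coefficients of $z\mapsto q(\sqrt h\,z)$ are bounded by $C\varepsilon$, so $q=O_h(\varepsilon)$. This completes the induction. ∎

### A.5 Lower bound on the interval

*Proof of Theorem 2.* Let $(u_0,t_1)$ be optimal at $(t_0,x_0)$, with $t_1<T$, and put $\tau=t_1-t_0$.

**Class 1.** We may assume $\tau\le1$. For $C$-Lipschitz $\phi$, we then have $|J^u_\tau\phi-\phi|\le C\sqrt\tau$. Hence
$$V_{t_0}(x_0)\le V_{t_1}(x_0)+C\sqrt\tau-c.$$
Adopting at time $t_0$ a plan that is optimal at $(t_1,x_0)$ gives
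$$V_{t_0}(x_0)\ge V_{t_1}(x_0)-C\sqrt\tau.$$
Therefore $\tau\ge\kappa c^2$.

**Classes 2–4.** Fix a small $\delta\in(0,1)$. None of the constants $C$ below depends on $\delta$. If $c>\delta^3$, the class 1 bound suffices after decreasing $\kappa$. Otherwise, put $h=\delta c^{2/k}$. Then $h^{k/2}\le\delta c$ and $h\le\delta$, and $h\ge c$ when $k\ge3$.

Suppose, for a contradiction, that $\tau\le\delta h$. Define
$$s=\min(t_1+h,T),\qquad v_t=J^*_{s-t}V_s\quad(t\le s).$$
By (1), $v_t\ge V_t$.

*Step 1: postponing the interaction.* Since $J^{u_0}_\tau v_{t_1}\le v_{t_0}$, optimality gives
$$V_{t_0}(x_0)=J^{u_0}_\tau V_{t_1}(x_0)-c\le v_{t_0}(x_0)-c-\mathbb E\,(v_{t_1}-V_{t_1})(x_{t_1}).\tag{8}$$
By Lemma 8 with base point $x_0$, or by (3) if $k=2$, some action $\bar u$ satisfies
$$J^{\bar u}_{s-t_0}V_s(x_0)\ge v_{t_0}(x_0)-C\delta c.$$
If $s=T$, the left side is the value of the plan $(\bar u,T)$, which contradicts (8) for small $\delta$. Thus $s=t_1+h<T$. Comparing (8) with the plan $(\bar u,s)$ yields
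$$\mathbb E\,(v_{t_1}-V_{t_1})(x_{t_1})\le C\delta c.$$

*Step 2: choosing a typical measurement.* Let $\xi=B_{t_1}-B_{t_0}$. By Markov's inequality and (2), there is a realization $(y,\xi)$ of $(x_{t_1},\xi)$ with
$$(v_{t_1}-V_{t_1})(y)\le C\delta c,\qquad|\xi|\le C\sqrt\tau,\qquad|y-x_0-G(x_0)\xi|\le C\tau.$$
Since $G$ is Lipschitz, there is then a vector $\zeta$ with
$$|\zeta|\le C\sqrt\tau,\qquad |x_0-y-G(y)\zeta|\le C\tau.$$
For $k\ge3$ we take $\zeta=G(y)^{-1}(x_0-y)$. From now on the base point is $y$.

Let $(u,\theta)$ be optimal at $(t_1,y)$. If $\theta\le s$, then (1) gives $V_{t_1}(y)\le v_{t_1}(y)-c$, contrary to the choice of $y$. So $\theta>s$. Put $D=V_s-Q^{u,\theta}_s$. By Lemma 9, $D=O_h(c)$. For $t\le s$,
$$v_t-Q^{u,\theta}_t=\Gamma^u_{s-t}V_s+P^u_{s-t}D.\tag{9}$$
Both terms on the right are nonnegative. Evaluating at $(t_1,y)$ therefore gives
$$\Gamma^u_hV_s(y)\le C\delta c,\qquad P^u_hD(y)\le C\delta c.\tag{10}$$

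*Step 3: skipping the interaction.* We evaluate (9) at $(t_0,x_0)$. By (8) and $Q^{u,\theta}_{t_0}\le V_{t_0}$, its left side is at least $c$.

The first term on the right is at most $C\delta c$. For $k\ge3$ this follows from (10) and Lemma 8, and for $k=2$ from (3).

For the second term, write $\hat D(z)=D(y+G(y)z)$. Then
$$\big|P^u_{h+\tau}D(x_0)-\mathbb E\hat D(\zeta+B_{h+\tau})\big|+\big|P^u_hD(y)-\mathbb E\hat D(B_h)\big|\le C\sqrt\delta\,c.$$
Indeed, for $k=2$ the error is at most $Ch=C\delta c$, by (2) and the Lipschitz bound on $D$. For $k\ge3$ it is at most $Cc\sqrt h$, by Lemma 5.

The relative entropy between the two Gaussian laws is at most $C\tau/h\le C\delta$. Since $D=O_h(c)$, the $L^2$ norm of $\hat D$ under either law is at most $Cc$. By (4), the two Gaussian expectations differ by at most $C\sqrt\delta\,c$. With (10), we obtain
$$P^u_{h+\tau}D(x_0)\le C\sqrt\delta\,c.$$

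Thus (9) gives $c\le C\sqrt\delta\,c$, which is false for small $\delta$. We conclude that $\tau>\delta^2c^{2/k}$. Returning to the original units proves the theorem. ∎

### A.6 Sharpness

*Proof of Theorem 4.* We return to the original units and take $c_0$ sufficiently small.

**Class 1.** Let $T=1$, $\mathcal U=\{0,1\}$ and $w=20c$. Consider
$$dx_t=\sigma u_t\,dB_t,\qquad b(x)=(w-|x|)_+,\qquad x_0=w.$$
Use $u=1$ for time $w^2/\sigma^2\le1/2$, and $u=0$ afterwards. For a standard Gaussian $Z$ we have $\mathbb E(1-|1+Z|)_+>1/5$. This policy is therefore worth at least $w/10-c=c$.

Now impose $t_{\min}\ge20^4c^2/\sigma^2$. Consider an interaction that ends a hold with $u=1$. Since $\int b=w^2$, the expected reward rate at that interaction, given the start of the hold, is at most
$$\frac{w^2}{\sigma\sqrt{t_{\min}}}\le c.$$
Every maximal stretch with $u=0$ lasts at most one time unit. It starts at such an interaction or at time zero, where $b=0$. Hence the expected reward from these stretches does not exceed the expected interaction cost.

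For the remaining reward, choose $\psi$ with $\psi''=b$ and $|\psi'|\le w^2/2$. Itô's formula gives
$$\mathbb E\int_0^1b(x_t)u_t^2\,dt=\frac{2}{\sigma^2}\,\mathbb E[\psi(x_1)-\psi(x_0)]\le\frac{w^2}{\sigma}<c.$$
The constraint therefore strictly lowers the value.

**Class 2.** Let $T=1$, $G=0$ and $\mathcal U=\{-1,0\}$. Consider
$$\dot x=u,\qquad b(x)=-\min(|x|,1),\qquad x_0=4c.$$
Moving to zero and stopping is worth $-c-8c^2$. If $t_{\min}\ge8c$, the state cannot stop inside $(-4c,4c)$, and it spends at most time $8c$ there. The constrained value is then at most $-4c(1-8c)$, which is strictly smaller.

**Classes 3 and 4.** Let $T=100$, $\mathcal U=[-1,1]$, $x_0=0$ and $\vartheta=k-3$. Consider
$$dx_t=u_t\,dt+\sigma\,dB_t,\qquad b(x,u)=b_0(x)-\vartheta u^2/2,\qquad b_0(x)=\min(|x|,100).$$

*Step 1: extra time is valuable.* Let $0<h\le1$ and $T'=100-h$. Take an optimal policy for horizon $T'$, and put $\mu=\mathbb E\,b_0(x_{T'})$. We have
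$$\mathbb E\,b_0(x_t)\le\min(t,\ \mu+T'-t)+10.$$
Its value is thus at most $T'^2/4+\mu T'/2+10T'$. The constant action $1$ earns at least $T'^2/2-10T'-T'/2$. Hence $\mu\ge T'/2-41\ge8$.

Extending the last hold by time $h$ earns an expected reward rate of at least $8-2-\tfrac12$. By time homogeneity,
$$V_0(0)-V_h(0)\ge h.\tag{11}$$
This inequality is preserved by the rescaling of A.2, which we apply from now on. Put $h=(100c)^{2/k}$, which is small when $c_0$ is small.

*Step 2: the value has positive curvature.* The function $V_h$ is even, and $c\le h^{3/2}$. Symmetrizing the second expansion of Lemma 7 at $y=0$ gives
$$V_h(x)=a+qx^2+\psi(x),\qquad\psi=O_h(h^{5/4}).$$
Comparison with the first expansion gives $|q|\le C$. Under every control, $\mathbb Ex_h^2=h+O(h^{3/2})$ and $\mathbb E\int_0^hb_0(x_s)\,ds\le Ch^{3/2}$. By (1) and (11),
$$h\le J^*_hV_h(0)-V_h(0)\le qh+Ch^{5/4}.$$
Thus $q\ge1/2$.

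*Step 3: an early interaction pays.* For a control $\alpha$ on $[0,h]$, put $A=\int_0^h\alpha_s\,ds$ and $I=\mathbb E\int_0^h\alpha_s^2\,ds$. Then $x_h=A+B_h$ and $\mathbb EA^2\le hI$. Apply (4) and Girsanov's theorem to $\int_0^hb_0(x_s)\,ds+\psi(x_h)$. Writing $J^0$ for the zero control, we get
$$J^\alpha_hV_h(0)-J^0_hV_h(0)=2q\,\mathbb E[AB_h]+q\,\mathbb EA^2-\vartheta I/2+O\big(h^{5/4}\sqrt I\big).\tag{12}$$

For a constant control, $\mathbb E[AB_h]=0$, and (12) is at most $Ch^{k/2+1/4}$. For $k=3$ this follows from $I\le h$. For $k=4$ it follows by maximizing $-I/4+Ch^{5/4}\sqrt I$ over $I$.

Now let $\alpha$ be zero until time $h/2$ and equal to $\eta\,\operatorname{sign}(x_{h/2})$ afterwards, where $\eta=h^{(k-3)/2}$. Then
$$I=\frac{\eta^2h}{2},\qquad\mathbb E[AB_h]=\frac{h^{k/2}}{2\sqrt\pi}.$$
Since $\frac1{2\sqrt\pi}-\frac14>0.03$, expression (12) is at least $0.03\,h^{k/2}-Ch^{k/2+1/4}$. This control can be implemented by interacting at times $h/2$ and $h$, so
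$$V_0(0)\ge J^\alpha_hV_h(0)-2c.$$

A policy whose first hold lasts at least $h$ is worth at most $\max_uJ^u_hV_h(0)$. Since $h^{k/2}=100c$, every $t_{\min}\ge h$ satisfies
$$V_0(0)-V^{t_{\min}}_0(0)\ge3c-Cc\,h^{1/4}-2c>0.$$
In the original units, $h$ corresponds to $100^{2/k}\tau_k$. Taking $C_0=20^4$ covers all four classes. ∎
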